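# A SHORT PROOF OF ROCKAFELLAR'S CONVERGENCE THEOREMS FOR MULTIPLIER METHODS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Rockafellar's 1976 theorems on the inexact method of multipliers and the proximal method of multipliers, for convex programs in $R^n$, are proved by minimizing a quadratic function over a convex set. Maximal monotonicity, minimax theorems and subdifferential calculus are not used. All the conclusions are recovered, including the original linear rates under the original Lipschitz conditions. For the method of multipliers, the argument needs only square-summable absolute tolerances, or relative tolerances tending to zero, where summability was originally required.

## 1. Introduction.

The problem under study is

$$\text{minimize } f_0(x) \text{ subject to } x\in C,\quad F(x)=(f_1(x),\dots,f_m(x))\le 0. \tag{P}$$

The set $C\subset R^n$ is nonempty, closed and convex, and the functions $f_i:C\to R$ are convex and lower semicontinuous. Write $l(x,y)=f_0(x)+y\cdot F(x)$ on $Z=C\times R^m_+$. The dual problem is

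$$\text{maximize } g(y)=\inf_{x\in C} l(x,y) \text{ subject to } y\ge 0. \tag{D}$$

With $g=-\infty$ outside $R^m_+$, the function $g$ is upper semicontinuous and nowhere $+\infty$.

For $x\in C$, $y\in R^m$ and $c>0$, put

$$Y(x,y,c)=\max\{0,\,y+cF(x)\},\qquad L(x,y,c)=f_0(x)+\frac{|Y(x,y,c)|^2-|y|^2}{2c}, \tag{1.1}$$

where the maximum is taken coordinatewise, and let $L=+\infty$ for $x\notin C$. Given a starting point and parameters $0<c_k\uparrow c_\infty\le+\infty$, both algorithms take the form

$$x^{k+1}\approx\arg\min\phi_k,\qquad y^{k+1}=Y(x^{k+1},y^k,c_k). \tag{1.2}$$

The *method of multipliers* uses $\phi_k(x)=L(x,y^k,c_k)$. The *proximal method of multipliers* adds $|x-x^k|^2/2c_k$ to this function.

The main results of Rockafellar [1] are a global convergence theorem and a rate theorem for the first method [1, Theorems 4, 5], together with their counterparts for the second [1, Theorems 7, 8]. His proofs identify each method with the proximal point algorithm, using a minimax theorem in one case and subdifferential calculus in the other. They then invoke the maximal monotonicity of the operators involved and the theory in [2]. That theory rests on Minty's theorem and, to show that bounded iterates force a solution to exist, on the maximality of a sum of monotone operators.

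Recent treatments keep this two-stage plan. Andrews, Carpentier and Taylor [3, Proposition 1.3] make the identification by the minimax argument. De Marchi, Hoheisel and Mehlitz [4, Proposition 2.4] give a self-contained version of the second stage for convex functions bounded below, and apply it to programs that have a minimizer.

Direct arguments are known under other hypotheses. The closest to ours are those of Xu [5, Theorem 3] and of Liu, Liu and Ma [6, Lemma 3.3], who already sum the subproblem errors instead of their square roots. Xu compares each iterate with a feasible point and assumes a Kuhn-Tucker pair. Liu, Liu and Ma treat linear equations on a bounded domain, assume a multiplier, and use another stopping test. Eckstein and Silva [7] and Yang, Zhu, Liang and Toh [8] argue directly for different, relative stopping rules. The global theorems of [1], however, presuppose neither a feasible point nor a multiplier.

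Our main step is to minimize a quadratic over the closure of the set of attainable upper bounds for $(F,f_0)$. The gradient at the minimizer supplies a dual vector $p$, and $g(p)$ takes the place of the feasible value in Xu's inequality. The resulting inequality (2.7) gives at once the existence of a dual solution, the convergence of the multipliers and the asymptotic duality relation. The same quadratic handles the proximal method. The only outside facts needed are compactness, Jensen's inequality, the first-order condition for a minimum, and one separation of a point from an open convex set in a side assertion about the Slater condition.

Several ingredients are classical. The picture of the method in the space of constraint and objective values is developed in Bertsekas [9]. Telescoping squared distances to an arbitrary point is the technique of Güler [10] and of Correa and Lemaréchal [11]. Weighted averages are used as in Bruck [12]. Proposition 3 is essentially the calculation in [2, Theorem 2]. Each of these arguments is written out where it is used.

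Three propositions are established in §2. The two methods are treated in §§3 and 4, and §5 discusses scope and sharpness.

## 2. Representation in terms of a convex set.

Fix $y\in R^m$ and $c>0$. Introduce the convex set and the quadratic function

$$G=\{(x,u,\alpha)\mid x\in C,\ u\ge F(x),\ \alpha\ge f_0(x)\},\qquad h(u,\alpha)=\alpha+y\cdot u+\tfrac c2|u|^2 .$$

For every $\eta\in R^m$ we have

$$g(\eta)=\inf_G\,(\alpha+\eta\cdot u), \tag{2.1}$$

$$h(u,\alpha)=\alpha+\eta\cdot u+\frac{|y+cu-\eta|^2-|y-\eta|^2}{2c}. \tag{2.2}$$

The case $\eta=0$ of (2.2) shows that, for fixed $x\in C$,

$$L(x,y,c)=\min\{h(u,\alpha)\mid (x,u,\alpha)\in G\},\ \text{ attained at } \alpha=f_0(x),\ y+cu=Y(x,y,c). \tag{2.3}$$

We use the *first-order condition* in this form: a point that minimizes a differentiable function over a convex set also minimizes, over that set, the linear function defined by the gradient at the point. Here $\nabla h(u,\alpha)=(y+cu,1)$.

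The hypotheses in [1] refer to two multifunctions $T_g$ and $T_l$, of which we need only the definitions. For $z=(x,y)$ and $z'=(x',y')$ in $Z$, let

$$\Delta(z,z')=l(x,y')-l(x',y)=-\Delta(z',z).$$

This function is convex and lower semicontinuous in $z$. The definitions are

$$w\in T_g(y)\iff g(y)>-\infty\ \text{ and }\ g(\eta)-g(y)\le w\cdot(y-\eta)\ \text{ for all }\eta, \tag{2.4}$$

$$w\in T_l(z)\iff z\in Z\ \text{ and }\ \Delta(z,z')\le w\cdot(z-z')\ \text{ for all } z'\in Z. \tag{2.5}$$

When $\sup(\mathrm D)>-\infty$, the zeros of $T_g$ are the optimal solutions to (D). The zeros of $T_l$ are the *saddle points* of $l$, namely the pairs with $\sup_{y'\ge0}l(x,y')\le g(y)$. Since always $\sup(\mathrm D)\le\inf(\mathrm P)$, this says that $x$ and $y$ are optimal and $\min(\mathrm P)=\max(\mathrm D)$.

One calls $T^{-1}$ *Lipschitz continuous at the origin with modulus* $a\ge0$ if $T$ has exactly one zero $\bar z$ and, for some $\tau>0$,

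$$w\in T(z),\ |w|\le\tau\quad\Longrightarrow\quad |z-\bar z|\le a|w|. \tag{2.6}$$

**PROPOSITION 1.** *Assume $\sup(\mathrm D)>-\infty$, and let $\phi=L(\cdot,y,c)$. There is a vector $p$ with $(y-p)/c\in T_g(p)$ and $\inf\phi=g(p)-|p-y|^2/2c$. For all $x\in C$ and $\eta\in R^m$ it satisfies*

$$|Y(x,y,c)-\eta|^2+|p-y|^2+2c\,[g(\eta)-g(p)]\le|y-\eta|^2+2c\,[\phi(x)-\inf\phi]. \tag{2.7}$$

PROOF. Let $K$ be the closure of the projection of $G$ on the $(u,\alpha)$-space. By (2.1) and (2.2),

$$h(u,\alpha)\ge g(\eta)+\frac{|y+cu-\eta|^2-|y-\eta|^2}{2c}\quad\text{on } K. \tag{2.8}$$

Choosing $\eta$ with $g(\eta)$ finite, we see that an upper bound on $h$ in $K$ bounds $u$, and then $\alpha$. So $h$ attains its minimum over $K$ at some $(\hat u,\hat\alpha)$, and this minimum is $\inf\phi$ by (2.3).

Set $p=y+c\hat u$. By the first-order condition, $(\hat u,\hat\alpha)$ minimizes $\alpha+p\cdot u$ over the convex set $K$. That is, $g(p)=\hat\alpha+p\cdot\hat u$. Hence

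$$g(\eta)\le\hat\alpha+\eta\cdot\hat u=g(p)+(\eta-p)\cdot\hat u\quad\text{for all }\eta,$$

which means $-\hat u\in T_g(p)$. Identity (2.2) with $\eta=p$ gives the formula for $\inf\phi$. Subtract this formula from (2.8), evaluated at the minimizer in (2.3), to obtain (2.7). ∎

**PROPOSITION 2.** *Let $\phi=L(\cdot,y,c)+s$, with $s$ convex and differentiable on $R^n$. If $w\in\partial\phi(x^+)$ and $y^+=Y(x^+,y,c)$, then*

$$\big(w-\nabla s(x^+),\ (y-y^+)/c\big)\in T_l(x^+,y^+).$$

PROOF. Put $u^+=(y^+-y)/c$ and $v=w-\nabla s(x^+)$. Since $x^+$ minimizes $\phi(x)-w\cdot x$, (2.3) shows that $(x^+,u^+,f_0(x^+))$ minimizes $h(u,\alpha)+s(x)-w\cdot x$ over $G$. By the first-order condition it also minimizes $\alpha+y^+\cdot u-v\cdot x$ over $G$. For $(x',y')\in Z$, comparison with $(x',F(x'),f_0(x'))$ gives

$$l(x',y^+)\ge f_0(x^+)+y^+\cdot u^++v\cdot(x'-x^+).$$

Also $l(x^+,y')\le f_0(x^+)+y'\cdot u^+$, because $F(x^+)\le u^+$. Subtraction yields the inequality in (2.5) for the vector $(v,-u^+)$. ∎

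The last proposition is needed only for the rates.

**PROPOSITION 3.** *Let $T$ be $T_g$ or $T_l$, with a zero $\bar z$ satisfying (2.6). Suppose that*

$$(q-p)/c\in T(p),\qquad |q-p|\le c\tau,\qquad |z^+-p|+|q-z|\le\delta|z^+-z|,$$

*where $0\le\delta<1$. Then, with $\mu=a(a^2+c^2)^{-1/2}$,*

$$|z^+-\bar z|\le\frac{\mu+\delta}{1-\delta}\,|z-\bar z|.$$

PROOF. Test $(q-p)/c\in T(p)$ at $\bar z$, test $0\in T(\bar z)$ at $p$, and add. The result is $(q-p)\cdot(p-\bar z)\ge0$, so $|p-\bar z|^2+|q-p|^2\le|q-\bar z|^2$. Since $c|p-\bar z|\le a|q-p|$ by (2.6), we get $|p-\bar z|\le\mu|q-\bar z|$. As $\mu\le1$,

$$|z^+-\bar z|\le|z^+-p|+|q-z|+\mu|z-\bar z|\le\delta|z^+-\bar z|+(\delta+\mu)|z-\bar z|.\qquad∎$$

For both algorithms we write $u^{k+1}=(y^{k+1}-y^k)/c_k$. By (1.1),

$$f_i(x^{k+1})\le u_i^{k+1},\quad\text{with equality if } y_i^{k+1}>0. \tag{2.9}$$

Given relative tolerances $\delta_k\to0$, we also write, for large $k$,

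$$\theta_k(a)=\frac{a(a^2+c_k^2)^{-1/2}+\delta_k}{1-\delta_k}\ \longrightarrow\ a(a^2+c_\infty^2)^{-1/2}<1. \tag{2.10}$$

The limit is $0$ when $c_\infty=+\infty$.

## 3. First application: method of multipliers.

In this section $\phi_k=L(\cdot,y^k,c_k)$. The stopping criteria, with nonnegative tolerances, are

$$\phi_k(x^{k+1})-\inf\phi_k\le\epsilon_k^2/2c_k,\qquad \textstyle\sum\epsilon_k^2<\infty, \tag{A}$$

$$\phi_k(x^{k+1})-\inf\phi_k\le(\delta_k^2/2c_k)\,|y^{k+1}-y^k|^2,\qquad\delta_k\to0, \tag{B1}$$

$$\operatorname{dist}(0,\partial\phi_k(x^{k+1}))\le(\delta_k'/c_k)\,|y^{k+1}-y^k|,\qquad\delta_k'\to0. \tag{B2}$$

In [1] the first two carry the stronger requirements $\sum\epsilon_k<\infty$ and $\sum\delta_k<\infty$. The next two theorems therefore contain [1, Theorems 4, 5].

A sequence $\{x^k\}$ in $C$ is *asymptotically feasible* if $\limsup f_i(x^k)\le0$ for $i=1,\dots,m$. The infimum of $\limsup f_0(x^k)$ over such sequences is $\operatorname{asym\,inf}(\mathrm P)$, and one that attains it is *asymptotically minimizing*. Constant sequences show that $\operatorname{asym\,inf}(\mathrm P)\le\inf(\mathrm P)$. The *Slater condition* asks for $\tilde x\in C$ with $F(\tilde x)<0$ in every coordinate.

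**THEOREM 1.** *Assume $\sup(\mathrm D)>-\infty$ and that the iterates satisfy* (A).

(a) *The sequence $\{y^k\}$ is bounded if and only if* (D) *has an optimal solution. In that case $y^k$ converges to such a solution $y^\infty$, the sequence $\{x^k\}$ is asymptotically minimizing, $\operatorname{asym\,inf}(\mathrm P)=\max(\mathrm D)$, and*

$$f_i(x^{k+1})\le|y^{k+1}-y^k|/c_k\to0\quad(i=1,\dots,m), \tag{3.1}$$

$$f_0(x^{k+1})-\operatorname{asym\,inf}(\mathrm P)\le\big(\epsilon_k^2+|y^k|^2-|y^{k+1}|^2\big)/2c_k. \tag{3.2}$$

(b) *Under the Slater condition, $\{y^k\}$ is bounded and $\max(\mathrm D)=\inf(\mathrm P)=\operatorname{asym\,inf}(\mathrm P)$. The Slater condition holds whenever $T_g^{-1}$ is Lipschitz continuous at the origin.*

(c) *If $\{y^k\}$ is bounded and some set $S=\{x\in C\mid F(x)\le0,\ f_0(x)\le\beta\}$ is nonempty and bounded, then $\{x^k\}$ is bounded and each of its cluster points solves* (P).

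PROOF. (a) Let $p^k$ be the vector of Proposition 1 for $(y^k,c_k)$. By (2.7) and (A),

$$|y^{k+1}-\eta|^2+|p^k-y^k|^2+2c_k[g(\eta)-g(p^k)]\le|y^k-\eta|^2+\epsilon_k^2\quad\text{for all }\eta. \tag{3.3}$$

The choice $\eta=p^k$ gives $|y^{k+1}-p^k|\le\epsilon_k$. The choice of an optimal $\eta$, if there is one, shows that

$$|y^k-\eta|^2+\textstyle\sum_{j\ge k}\epsilon_j^2\quad\text{is nonincreasing in } k, \tag{3.4}$$

so that $\{y^k\}$ is bounded.

Conversely, let $\{y^k\}$ be bounded. No $\eta$ can have $g(\eta)>\limsup g(p^k)$, since (3.3) would then make $|y^k-\eta|^2$ fall by at least a fixed positive amount at every late step. Hence $g(p^k)\to\sup(\mathrm D)$ along a subsequence. We may arrange that $y^{k+1}$, and with it $p^k$, tends along this subsequence to some $y^\infty$. By upper semicontinuity $y^\infty$ is optimal. For $\eta=y^\infty$, the monotone sequence (3.4) has a subsequence tending to $0$. Thus $y^k\to y^\infty$.

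Now (3.1) follows from (2.9). Proposition 1 gives $\inf\phi_k\le\max(\mathrm D)$, so (A) and (1.1) yield (3.2) with $\max(\mathrm D)$ in place of $\operatorname{asym\,inf}(\mathrm P)$. In particular $\limsup f_0(x^k)\le\max(\mathrm D)$. No asymptotically feasible sequence can do better than $\max(\mathrm D)$, because $f_0+y^\infty\cdot F\ge\max(\mathrm D)$ on $C$. This proves (a).

(b) For a Slater point $\tilde x$, the bound $g(y)\le f_0(\tilde x)+y\cdot F(\tilde x)$ on $R^m_+$ makes the upper level sets of $g$ compact. So (D) has a solution and (a) applies. For $0<t<1$, the point $(1-t)x^k+t\tilde x$ is feasible for large $k$, whence $\inf(\mathrm P)\le(1-t)\max(\mathrm D)+tf_0(\tilde x)$. Let $t\downarrow0$ to get the equalities.

If the Slater condition fails, the origin lies outside the open convex set $\{u\mid u>F(x)\text{ for some }x\in C\}$. Separation gives a nonzero $d\ge0$ with $d\cdot F\ge0$ on $C$. Then $g(y+d)\ge g(y)$ for all $y$, so $T_g$ cannot have exactly one zero.

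(c) By (a), $\limsup f_0(x^k)\le\inf(\mathrm P)\le\beta$. With (3.1) and lower semicontinuity, this shows that cluster points are optimal. Fix $\hat x\in S$ and $r>\operatorname{diam}S$. If $\{x^k\}$ were unbounded, infinitely many segments $[\hat x,x^k]$ would contain a point at distance $r$ from $\hat x$. At such a point $f_i\le\max\{f_i(\hat x),f_i(x^k)\}$ for $i=0,\dots,m$. A cluster point of these points would then lie in $S$ at distance $r$ from $\hat x$, which is impossible. ∎

**THEOREM 2.** *Assume $\sup(\mathrm D)>-\infty$, that the iterates satisfy* (B1), *and that $T_g^{-1}$ is Lipschitz continuous at the origin with modulus $a_g$. Then $y^k$ converges to the unique optimal solution $\bar y$ to* (D), *the conclusions of Theorem 1 hold with $\epsilon_k=\delta_k|y^{k+1}-y^k|$, and*

$$|y^{k+1}-\bar y|\le\theta_k(a_g)\,|y^k-\bar y|\quad\text{for all large }k. \tag{3.5}$$

*In particular $\max(\mathrm D)=\inf(\mathrm P)$, so $\bar y$ is the only Kuhn-Tucker vector for* (P).

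*Suppose also that* (B2) *holds and that $T_l^{-1}$ is Lipschitz continuous at the origin with modulus $a_l$. Then $x^k$ converges to the unique optimal solution $\bar x$ to* (P), *and*

$$|x^{k+1}-\bar x|\le\frac{a_l(1+\delta_k')}{c_k}\,|y^{k+1}-y^k|\quad\text{for all large }k. \tag{3.6}$$

REMARK. Boundedness of $\{y^k\}$, a hypothesis in [1, Theorem 5], is here a conclusion. For strongly convex $f_0$, relative tolerances that need not be summable go back to Kort and Bertsekas [13].

PROOF OF THEOREM 2. Inequality (3.3) holds with the stated $\epsilon_k$, and so does its consequence $|y^{k+1}-p^k|\le\epsilon_k$. Hence $|p^k-y^k|\ge(1-\delta_k)|y^{k+1}-y^k|$. Once $\delta_k\le1/4$, (3.3) with $\eta=\bar y$ gives

$$|y^{k+1}-\bar y|^2+(1-2\delta_k)|y^{k+1}-y^k|^2\le|y^k-\bar y|^2 .$$

Thus $\sum|y^{k+1}-y^k|^2<\infty$. It follows that $\sum\epsilon_k^2<\infty$, Theorem 1 applies, and $p^k-y^k\to0$. Proposition 3 with $z=q=y^k$, $p=p^k$ and $z^+=y^{k+1}$ gives (3.5).

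For the second part, the unique zero of $T_l$ is $(\bar x,\bar y)$, where $\bar x$ is the only solution to (P). By (B2) there is $w^k\in\partial\phi_k(x^{k+1})$ with $|w^k|\le\delta_k'|u^{k+1}|$. Proposition 2 with $s=0$ places $(w^k,-u^{k+1})$ in $T_l(x^{k+1},y^{k+1})$. This vector has norm at most $(1+\delta_k')|u^{k+1}|\to0$, so (2.6) gives (3.6) and $x^k\to\bar x$. ∎

## 4. Second application: the proximal method of multipliers.

Now let $\phi_k(x)=L(x,y^k,c_k)+|x-x^k|^2/2c_k$ and $z^k=(x^k,y^k)$. The criteria are those of [1, Theorems 7, 8]:

$$\operatorname{dist}(0,\partial\phi_k(x^{k+1}))\le\epsilon_k/c_k,\qquad\textstyle\sum\epsilon_k<\infty, \tag{A$'$}$$

$$\operatorname{dist}(0,\partial\phi_k(x^{k+1}))\le(\delta_k/c_k)\,|z^{k+1}-z^k|,\qquad\textstyle\sum\delta_k<\infty. \tag{B$'$}$$

Let $w^k$ be the shortest vector in $\partial\phi_k(x^{k+1})$, and put $q^k=(x^k+c_kw^k,\,y^k)$. Proposition 2 says that $(q^k-z^{k+1})/c_k\in T_l(z^{k+1})$. Written out, for all $z\in Z$,

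$$2c_k\Delta(z^{k+1},z)\le2(q^k-z^{k+1})\cdot(z^{k+1}-z)=|q^k-z|^2-|z^{k+1}-z|^2-|q^k-z^{k+1}|^2. \tag{4.1}$$

**THEOREM 3.** *Under* (A′), *the sequence $\{z^k\}$ is bounded if and only if* (P) *and* (D) *have optimal solutions with $\min(\mathrm P)=\max(\mathrm D)$, as they do when $T_l^{-1}$ is Lipschitz continuous at the origin. In that case $z^k$ converges to a pair $(x^\infty,y^\infty)$ of such solutions, (3.1) holds, $y_i^{k+1}f_i(x^{k+1})\to0$ for $i=1,\dots,m$, and*

$$f_0(x^{k+1})-\min(\mathrm P)\le c_k^{-1}|x^{k+1}-x^\infty|\big(\epsilon_k+|x^{k+1}-x^k|\big)-y^{k+1}\cdot F(x^{k+1})\to0, \tag{4.2}$$

$$f_0(x^{k+1})-\min(\mathrm P)\ge-c_k^{-1}|y^\infty|\,|y^{k+1}-y^k|\to0. \tag{4.3}$$

PROOF. Criterion (A′) means $|q^k-z^k|\le\epsilon_k$. If $z$ is a saddle point, the left side of (4.1) is nonnegative, so $|z^{k+1}-z|\le|q^k-z|$. Hence

$$|z^k-z|+\textstyle\sum_{j\ge k}\epsilon_j\quad\text{is nonincreasing in }k, \tag{4.4}$$

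and $\{z^k\}$ is bounded.

Conversely, let $\{z^k\}$ be bounded. For each $z\in Z$, the differences $|q^k-z|^2-|z^k-z|^2$ are $O(\epsilon_k)$. Summing (4.1) therefore gives a finite $M(z)$ with

$$\sum_{k<N}\big[\,2c_k\Delta(z^{k+1},z)+|q^k-z^{k+1}|^2\,\big]\le M(z)\quad\text{for all }N. \tag{4.5}$$

Let $\bar z\in Z$ be a cluster point of the averages $\sum_{k<N}c_kz^{k+1}/\sum_{k<N}c_k$. Since $\Delta(\cdot,z)$ is convex and lower semicontinuous and $\sum c_k=\infty$, (4.5) gives $\Delta(\bar z,z)\le0$ for all $z\in Z$. So $\bar z$ is a saddle point.

For $z=\bar z$ all terms in (4.5) are nonnegative, whence $q^k-z^{k+1}\to0$. The inequality in (4.1) then gives $\limsup\Delta(z^{k+1},z)\le0$ for every $z\in Z$. Thus a cluster point $z^\infty$ of $\{z^k\}$ is also a saddle point, and (4.4) with $z=z^\infty$ shows that $z^k\to z^\infty$.

In particular $u^{k+1}\to0$, so (2.9) yields (3.1) and $y_i^{k+1}f_i(x^{k+1})=y_i^{k+1}u_i^{k+1}\to0$. To obtain (4.2), take $z=(x^\infty,y^{k+1})$ in the inequality in (4.1) and use $l(x^\infty,y^{k+1})\le\min(\mathrm P)$. Finally, (4.3) follows from

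$$\min(\mathrm P)=g(y^\infty)\le f_0(x^{k+1})+y^\infty\cdot u^{k+1}.\qquad∎$$

**THEOREM 4.** *Assume* (B′), *that $\{z^k\}$ is bounded, and that $T_l^{-1}$ is Lipschitz continuous at the origin with modulus $a_l$. Then $z^k$ converges to the pair $\bar z$ of unique optimal solutions to* (P) *and* (D), *the conclusions of Theorem 3 hold with $\epsilon_k=\delta_k|z^{k+1}-z^k|$, and*

$$|z^{k+1}-\bar z|\le\theta_k(a_l)\,|z^k-\bar z|\quad\text{for all large }k.$$

PROOF. These $\epsilon_k$ are summable, so Theorem 3 applies and $q^k-z^{k+1}\to0$. Use Proposition 3 with $z=z^k$, $q=q^k$ and $p=z^+=z^{k+1}$. ∎

## 5. Concluding comments.

The proximal minimization algorithm for a feasible program is the case $m=0$ of §4, with the feasible set in the role of $C$. Theorems 3 and 4 thus also give [1, Theorems 1, 2]. We have not revisited the supplementary material of [1] on polyhedral programs, on sufficient conditions for the Lipschitz hypotheses, or on infinite-dimensional extensions.

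The condition $\sum\epsilon_k^2<\infty$ in Theorem 1 cannot be weakened. Take $C=R$, $f_0(x)=\max\{0,-x\}$, $f_1(x)=x$ and $c_k=1$. The dual solutions form the interval $[0,1]$, where $g=0$. Any sequence $\{y^k\}$ in this interval obeys the multiplier update with $x^{k+1}=y^{k+1}-y^k$. Moreover $\inf\phi_k\ge g(y^k)=0$ by (2.8), while

$$\phi_k(x^{k+1})=\max\{0,-x^{k+1}\}+\tfrac12x^{k+1}(y^k+y^{k+1})\le|y^{k+1}-y^k|.$$

So the inequality in (A) permits every step within $[0,1]$ of length at most $\epsilon_k^2/2$. If $\sum\epsilon_k^2=\infty$, the multipliers can travel from $0$ to $1$ and back infinitely often.

In Theorem 3, by contrast, $\sum\epsilon_k<\infty$ is needed. With $m=0$, $C=R$ and $f_0=0$, the inequality in (A′) permits $x^{k+1}=x^k+\epsilon_k$.
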